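\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\BP}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\sP}{\mathscr P}
\newcommand{\sM}{\mathscr M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
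\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}
\title{Closed-loop Equilibria for Time-Inconsistent McKean--Vlasov Dynamics Controlled through a Degenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time-inconsistent control problems for McKean--Vlasov dynamics in which the control acts in the range of a bounded diffusion matrix. This matrix may depend on the distribution and may degenerate arbitrarily. The costs are coercive in the control and differentiable in the evaluation time, and the Hamiltonian has a unique Lipschitz minimizer. We prove that a pure closed-loop equilibrium exists on every horizon and for every initial law with a finite second moment. The costs may grow linearly in the state. They may grow quadratically if the controls are bounded or act in all directions of the noise, and if the data grow subcritically in the distribution. For Lipschitz data the equilibrium is unique under a smallness condition, which does not involve the initial law when the costs are bounded in the state. If such data also have Lipschitz gradients, the equilibrium strategy is Lipschitz. Examples show that neither the range condition nor the growth condition in the distribution can be dropped.
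\end{abstract}

\section{Introduction}

Let $B$ be a $k$-dimensional Brownian motion on a filtered probability space, let $U$ be a complete separable metric space, and let $\sP_2(\R^d)$ be the set of probability measures with a finite second moment. Consider the controlled McKean--Vlasov equation
\begin{equation}\label{sde}
dX_s=a(s,X_s,\mu_s;v_s)\,ds+b(s,X_s,\mu_s)\,dB_s,
\end{equation}
in which $v$ is a $U$-valued control, $\mu_s$ is the law of $X_s$, and $\mu_0=\gamma$. An agent who regards the curve $\mu$ as given, starts from $(t,x)$ and uses the preferences of time $\tau$ pays
\begin{equation}\label{cost}
J^\mu(\tau;t,x;v)=\E\Big[\int_t^Tf(\tau;s,X_s,\mu_s;v_s)\,ds+g(\tau;X_T,\mu_T)\Big].
\end{equation}
At time $t$ she uses $\tau=t$. When the dependence on $\tau$ is not an exponential discount, a plan that is optimal today is in general abandoned tomorrow. One then looks for a feedback that cannot be improved, to first order, on any short time interval; see \cite{Y,WYY,BKM}. As in the theory of mean-field games \cite{HMC,LL}, the curve $\mu$ is an \emph{equilibrium} if such a feedback reproduces it.

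Mei and Zhu \cite[Theorem 4.4]{MZ} proved that an equilibrium exists if $\gamma$ has a moment of order $2+\delta$, and that it is unique if a multiple of $T(1+\int|x|^2d\gamma)$ is less than one. Their theorem postulates a classical solution of the time-inconsistent Hamilton--Jacobi--Bellman (HJB) equation, with gradient estimates that are uniform in $\mu$. They verify this when $a,f,g$ are bounded and $b$ is uniformly elliptic and independent of the distribution. They treat a semi-linear model separately by Riccati equations, and point out that the general degenerate case is open.

The existence theory has since been extended to relaxed equilibria, by Bayraktar, Wang, Yu and Zhang \cite{BWYZ} through entropy regularization and by Wang and Zhou \cite{WZ} through a set-valued fixed point. Both rest on parabolic regularity. The theorem of \cite{WZ} allows measurable coefficients and several minimizers of the Hamiltonian. It requires uniform ellipticity, a compact control set, bounded drift and costs, and again a moment of order $2+\delta$. Discrete-time and linear-quadratic games are studied in \cite{BW} and \cite{Qi}, and a characterization by backward stochastic differential equations (BSDEs) is given in \cite{PR}.

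For a single agent, L\"u, Ma and Wang \cite{LMW1} solved the uniformly elliptic problem with smooth bounded data, even with a controlled diffusion. In \cite{LMW2} they show that a degenerate problem may have no continuous equilibrium. For compact $U$ and bounded data they obtain one if the diffusion is elliptic off a closed set on which the dynamics stop, or under an Osgood-type hypothesis on auxiliary control problems. Hern\'andez and Possama\"\i\ \cite{HP} describe equilibria in the weak formulation by a system of BSDEs, which they solve for Lipschitz generators. Quadratic generators are treated for small data in \cite{H}.

In this paper we remove ellipticity, boundedness of the drift, controls and costs, and the extra moment from the mean-field problem. Ellipticity is replaced by the range condition
\begin{equation}\label{range}
a(t,x,\rho;v)=a_0(t,x,\rho)+b(t,x,\rho)\,r(t,x,\rho;v),
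\end{equation}
which is familiar from the weak formulation of control problems and games \cite{CL,HP,HS}. It is automatic for elliptic $b$. It also holds for kinetic models with a controlled noisy acceleration. We take $b$ bounded and keep a unique Lipschitz minimizer of the Hamiltonian, as in \cite{MZ}. We ask the costs to be coercive in $v$ and, unlike \cite{MZ}, differentiable in $\tau$. Assumption \ref{A} gives the precise conditions, under which we prove the following.
\begin{itemize}
\item A pure closed-loop equilibrium exists for every $T$ and every $\gamma\in\sP_2(\R^d)$ (Theorem \ref{main}(1)). The costs need only be continuous in $(x,\rho)$ and may grow linearly. They may grow quadratically in $x$, with no convexity, if the growth in $\rho$ is subcritical and the control is either bounded or acts in all directions of the noise. The strategy is Borel, and its closed-loop equation is well posed in law.
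\item For data that are Lipschitz in $x$ and in the Wasserstein-1 metric, the equilibrium is unique under a smallness condition (Theorem \ref{main}(2)). If the costs are bounded in $(x,\rho)$, this condition is independent of $\gamma$. Otherwise it involves a short horizon and an exponential moment of $\gamma$.
\item If the costs are bounded in $(x,\rho)$ and the data and their gradients are Lipschitz, the gradient estimates postulated in \cite{MZ} hold without ellipticity (Theorem \ref{smooth}). The strategy is then Lipschitz. Here Wasserstein-2 Lipschitz dependence suffices for uniqueness, under a smallness condition independent of $\gamma$.
\end{itemize}

We start from the BSDE for the diagonal value used in \cite{HP}, and solve a truncated problem by the iteration of \cite{LMW1}. The difficulty is to remove the truncation and to show that the solution depends continuously on $\mu$. A degenerate noise gives no compactness in $x$. With unbounded costs the martingales involved need not be BMO, and the comparison arguments used for unbounded quadratic BSDEs \cite{BH} do not apply to this nonlocal equation. Our main tool is Proposition \ref{stab}. It compares two solutions under the closed-loop law of \emph{one} of them, on time steps of a fixed length, by combining a Hellinger estimate with tail bounds that follow from the equilibrium property itself.

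Section \ref{s2} sets up the model. Section \ref{s3} solves the problem for a fixed distribution curve. Section \ref{s4} contains the main theorems, Section \ref{s5} two counterexamples, and Section \ref{s6} some closing comments.

\subsection{Notations and Preliminaries}

Fix $v_0\in U$ and write $|v|=d_U(v,v_0)$. Let $w_1,w_2$ be the Wasserstein metrics and $\|\rho\|^2=\int|x|^2\rho(dx)$. The space $\sP_2(\R^d)$ carries $w_2$. On $\sM=C([0,T],\sP_2(\R^d))$ put
\[
m_i(\mu,\mu')=\sup_tw_i(\mu_t,\mu'_t),\qquad\|\mu\|=\sup_t\|\mu_t\|,\qquad\sM_\gamma=\{\mu\in\sM:\mu_0=\gamma\}.
\]
We write $\mathcal E$ for the stochastic exponential, $D$ for the gradient in $x$, $\E_s$ for conditional expectation given $\cF_s$, and $\|\xi\|_{p,s}=(\E_s|\xi|^p)^{1/p}$. We use three classical facts.
\begin{itemize}
\item[(F1)] (Garsia--Neveu, \cite[Ch.~VI]{DM}.) Let $A$ be continuous, adapted and nondecreasing on $[s,T]$, with $A_s=0$. If $\E_\sigma[A_T-A_\sigma]\le\E_\sigma\xi$ for all stopping times $\sigma\ge s$, then $\|A_T\|_{p,s}\le p\|\xi\|_{p,s}$ for $p\ge1$.
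\item[(F2)] (\cite{Ka}.) If $M$ is a continuous BMO martingale, then $\mathcal E(M)$ is a uniformly integrable martingale, and the associated Girsanov transformation preserves BMO.
\item[(F3)] (\cite{Ko}.) A scalar Brownian BSDE with bounded terminal value, whose generator is continuous in $z$ and bounded by $C(1+|z|^2)$, has a solution $(Y,Z)$ with $Y$ bounded. Its martingale part is BMO, by It\^o's formula for $e^{\lambda Y}$ with $\lambda$ large.
\end{itemize}

The next lemma is a variant of the Hellinger estimates in \cite[Ch.~V]{JS}. It needs no moment of the density.

\begin{lemma}\label{hell}
Let $B$ be a $\Q$-Brownian motion and let $d\Q'=\mathcal E(\int\phi\,dB)_T\,d\Q$ be an equivalent probability. Primes refer to $\Q'$. Let $\xi,\xi',G,I$ be random variables with $I\ge\int_s^T|\phi|^2d\sigma$ and $|\xi'-\xi|\le G\sqrt I$ on $\{I\le1\}$. Then
\[
|\E'_s\xi'-\E_s\xi|\le5\big(\|\xi\|_{2,s}+\|\xi'\|'_{2,s}+\|G\|_{2,s}\big)\big(\E_s[1\wedge I]\big)^{1/2}.
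\]
\end{lemma}

\begin{proof}
Put $e=\E_s[1\wedge I]$ and $\cL=\mathcal E(\int_s^\cdot\phi\,dB)_T$. Let $\tilde\cL$ be the same exponential stopped when $\int_s^\cdot|\phi|^2$ reaches $1$. Then
\[
\E_s(\tilde\cL^{1/2}-1)^2=2\E_s(1-\tilde\cL^{1/2})\le-\E_s\log\tilde\cL\le e/2 .
\]
Since $\cL=\tilde\cL$ on $\{I<1\}$ and $2y\le3+(y-1)^2$,
\[
\E_s(\cL^{1/2}-1)^2=2\E_s(1-\cL^{1/2})\le e/2+2\E_s[\tilde\cL^{1/2}\one_{\{I\ge1\}}]\le4e .
\]
Let $F=\{I\le1\}$. Then $\Q(F^c|\cF_s)\le e$, and $\Q'(F^c|\cF_s)\le9e$ by the triangle inequality. Now write
\[
\cL\xi'-\xi=\cL\xi'\one_{F^c}+(\cL^{1/2}-1)(\cL^{1/2}+1)\xi'\one_F+(\xi'-\xi)\one_F-\xi\one_{F^c}
\]
and apply the Cauchy--Schwarz inequality to each term, using $|\xi'|\one_F\le|\xi|+|G|$.
\end{proof}

\section{The Distribution-dependent Control Problem}\label{s2}

\begin{assumption}\label{A}
There are $K\ge1$, $q\in\{0,1,2\}$ and a nondecreasing function $\ell$ with $1\le\ell(y)\le K(1+y)$ such that the following hold with $N=|x|+\ell(\|\rho\|)$.
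\begin{itemize}
\item[(1)] The drift has the form \eqref{range}. The functions $a_0,b,r$ are continuous, $a_0$ and $b$ are $K$-Lipschitz in $x$, $r$ is $K$-Lipschitz in $v$, and
\[|a_0|\le KN,\qquad|b|\le K,\qquad|r|\le K(1+|v|).\]
\item[(2)] The functions $f,g$ and their derivatives $f_\tau,g_\tau$ are continuous, and
\begin{gather*}
f\ge K^{-1}|v|^2,\qquad g\ge0,\qquad f+|f_\tau|\le K(N^q+|v|^2),\qquad g+|g_\tau|\le KN^q,\\
|f_\tau(\cdot\,;v)-f_\tau(\cdot\,;v')|\le K(N^{q/2}+|v|+|v'|)\,d_U(v,v').
\end{gather*}
\item[(3)] For $z\in\R^k$ the minimum
\[H(t,x,\rho,z)=\min_{v\in U}\{f(t;t,x,\rho;v)+r(t,x,\rho;v)\cdot z\}\]
is attained at a unique point $\psi(t,x,\rho,z)$. The map $\psi$ is continuous, and $K$-Lipschitz in $z$.
\item[(4)] If $q=2$, then $\ell(y)=o(y)$ as $y\to\infty$, and either $|v|\le K$ on $U$, or $|z|\le K(N+|\psi(t,x,\rho,z)|)$ for all $(t,x,\rho,z)$.
\end{itemize}
\end{assumption}

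Assumption \ref{A} is in force until the end of Section \ref{s4}. Comparing $\psi(t,x,\rho,0)$ with $v_0$ gives
\begin{equation}\label{psi}
|\psi|\le C(N^{q/2}+|z|),\qquad|H|\le C(N^q+|z|^2).
\end{equation}

\begin{example}\label{ex}
Let $x=(x^1,x^2)\in\R^{2k}$, $U=\R^k$ and
\begin{gather*}
dX^1_s=X^2_s\,ds,\qquad dX^2_s=F(X_s,\mu_s)\,ds+b_0(X_s,\mu_s)(v_s\,ds+dB_s),\\
f=\lambda(\tau,s)\big(\tfrac12|v|^2+f_0(x,\rho)\big),\qquad g=\lambda(\tau,T)g_0(x,\rho).
\end{gather*}
Here $\lambda$ is any positive $C^1$ function with $\lambda(s,s)=1$, for instance a hyperbolic discount for $\tau\le s$. Suppose that the data are continuous, $F$ and $b_0$ are Lipschitz in $x$, $b_0$ is bounded, $|F|\le KN$ and $0\le f_0,g_0\le KN^q$, with $\ell$ sublinear if $q=2$. Then $\psi=-z$ and Assumption \ref{A} holds. The matrix $b_0$ may vanish on any closed set. One may also replace $U$ by a compact convex set or, if $q\le1$, by any closed convex set.
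\end{example}

For the rest of this section and in Section \ref{s3}, fix $L\ge1$, consider curves $\mu\in\sM$ with $\ell(\|\mu\|)\le L$, and put $N_s=|X_s|+L$. Unless we say otherwise, constants $c,C,h>0$ depend only on $K,\ell,d,k$ and an upper bound for $T$. In particular they do not depend on $L$.

A \emph{control from $(t,x)$} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$, a progressive process $v$ with $\E\int_t^T|v_s|^2ds<\infty$, and a solution $X$ of \eqref{sde} with $X_t=x$ and $\mu$ frozen. Put
\[
A_{s,s'}=\int_s^{s'}|v_\sigma|^2d\sigma,\qquad M_{s,s'}=\sup_{\sigma\in[s,s']}\Big|\int_s^\sigma b\,dB\Big|,\qquad N^*_{s,s'}=\sup_{\sigma\in[s,s']}N_\sigma .
\]
Gronwall's lemma and the boundedness of $b$ give
\begin{gather}
N^*_{s,s'}\le C\Big(N_s+\sqrt{(s'-s)A_{s,s'}}+M_{s,s'}\Big),\qquad\E_s\exp\Big(\frac{cM_{s,s'}^2}{s'-s}\Big)\le2,\label{state}\\
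\E_s\sup_{\sigma\in[s,s']}|X_\sigma-X_s|^2\le C(s'-s)\big(N_s^2+\E_sA_{s,s'}\big).\label{incr}
\end{gather}

\begin{definition}\label{resp}
A Borel map $u:[0,T]\times\R^d\to U$ is \emph{admissible} for $\mu$ if:
\begin{itemize}
\item[(i)] from each $(t,x)$ there is a control with $v_s=u(s,X_s)$, and the law $\BP^u_{t,x}$ of its state is unique and Borel in $(t,x)$;
\item[(ii)] $\Theta(\tau;t,x):=J^\mu(\tau;t,x;u)$ and $\Theta_\tau$ are continuous, and $\Theta(t;t,x)/(1+|x|)^q$ is bounded.
\end{itemize}
An admissible $u$ is a \emph{response} to $\mu$ if, for every $(t,x)\in[0,T)\times\R^d$,
\begin{equation}\label{spike}
\liminf_{\e\downarrow0}\frac1\e\inf_vG_\e(v)\ge0 .
\end{equation}
Here the infimum runs over all controls from $(t,x)$, and
\[
G_\e(v)=\E\Big[\int_t^{t+\e}f(t;s,X_s,\mu_s;v_s)\,ds+\Theta(t;t+\e,X_{t+\e})\Big]-\Theta(t;t,x).
\]
We identify two responses if, from every $(t,x)$, they give the same law to the state and control.
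\end{definition}

Thus $G_\e(v)$ is the extra cost of using $v$ on $[t,t+\e]$ and $u$ afterwards. By the usual conditioning argument, (i) makes the closed-loop state strong Markov. For admissible $u$ we write
\[
V(t,x)=\Theta(t;t,x),\qquad\chi(t,x)=\Theta_\tau(t;t,x),\qquad\hat f(s,x,v)=f(s;s,x,\mu_s;v)-\chi(s,x).
\]

\begin{lemma}\label{loc}
Let $u$ be admissible and fix $(t,x)$. For a control $v$ put $K^v_s=V(s,X_s)+\int_t^s\hat f(\sigma,X_\sigma,v_\sigma)d\sigma$.
\begin{itemize}
\item[\rm(1)] For the closed-loop control, $K^u$ is a martingale.
\item[\rm(2)] If $\e_j\downarrow0$ and the controls $v^j$ satisfy $\E A_{t,t+\e_j}\to0$, then $G_{\e_j}(v^j)=\E K^{v^j}_{t+\e_j}-V(t,x)+o(\e_j)$.
\item[\rm(3)] If $u$ is a response, then $K^v$ is a submartingale for every constant control $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Under $u$ we have $\E A_{t,T}\le KV(t,x)$. By \eqref{state}, $\Theta$ and $\Theta_\tau$ therefore grow at most like $(1+|x|)^q$.

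(1) Let $\Xi(\tau;s)=g(\tau;X_T,\mu_T)+\int_s^Tf(\tau;\sigma,X_\sigma,\mu_\sigma;v_\sigma)d\sigma$. Differentiating $s\mapsto\Xi(s;s)$ gives the pathwise identity
\begin{equation}\label{diag}
\Xi(s;s)=g(T;X_T,\mu_T)+\int_s^T\big[f(\sigma;\sigma,X_\sigma,\mu_\sigma;v_\sigma)-\Xi_\tau(\sigma;\sigma)\big]d\sigma .
\end{equation}
Take conditional expectations and use the Markov property.

(2) We have
\[
G_\e(v)-\E K^v_{t+\e}+V(t,x)=\E\int_t^{t+\e}\big[f(t;s,\cdot)-f(s;s,\cdot)+\chi(s,X_s)-\Theta_\tau(s;t+\e,X_{t+\e})\big]ds .
\]
The first difference contributes at most $K\e\,\E\int_t^{t+\e}(N_s^q+|v_s|^2)ds=o(\e)$. The second contributes $o(\e)$ by \eqref{incr} and the continuity and growth of $\Theta_\tau$.

(3) For constant $v$ the function $r(\cdot\,;v)$ is bounded and continuous. By Girsanov's theorem the state is Markov, has all moments, and its law depends continuously on the initial pair. Fix $s$, and let $\varphi(t,x)=\E K^v_s$ for the control started from $(t,x)$, $t\le s$. Then $\varphi$ is continuous with at most quadratic growth. It suffices to show $V\le\varphi$.

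Let $p(t,x)=e^{\lambda(s-t)}(1+|x|^2)^2$, with $\lambda$ so large that $p(\sigma,X_\sigma)+\sigma$ is a supermartingale. Suppose that $V-\varphi-\delta p$ is positive somewhere for some $\delta>0$. It then attains its maximum at a point $(t,x)$ with $t<s$. Starting from that point, the Markov property gives $\E K^v_{t+\e}-V(t,x)\le-\delta\e$ for small $\e$. This contradicts (2) and \eqref{spike}.
\end{proof}

\section{Time-inconsistent Control for a Fixed Distribution Curve}\label{s3}

We work on the Wiener space $(\Omega,\BP)$ with coordinate process $W$ and its augmented filtration. A \emph{parameter} is $\theta=(t,x,\mu,n)$ with $n\in\mathbb N\cup\{\infty\}$. Let $X=x$ on $[0,t]$ and
\[
dX_s=a_0(s,X_s,\mu_s)\,ds+b(s,X_s,\mu_s)\,dW_s\quad\text{on }[t,T].
\]
Let $\pi_n$ be the projection onto the closed ball of radius $n$, with $\pi_\infty$ the identity. We write $r_s(v)$, $f(\tau;s,v)$, $g(\tau)$, $\psi_s(z)$, $H_s(z)$ for the data evaluated along $(\pi_nX,\mu)$. They obey the bounds of Assumption \ref{A} with $N=N_s$, uniformly in $n$.

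\begin{definition}
A \emph{solution} for $\theta$ is a progressive triple $(Y,Z,\chi)$ with the following properties. The process $Y$ is continuous, $Y/N^q$ is bounded, and $\int_0^T|Z|^2ds<\infty$. With $u_s=\psi_s(Z_s)$, the variable $\cL=\mathcal E(\int r_s(u_s)dW_s)_T$ is the density of a probability $\Q$. Finally,
\begin{gather}
dY_s=-\big(H_s(Z_s)-\chi_s\big)ds+Z_s\,dW_s,\qquad Y_T=g(T),\label{bsde}\\
Y_s=\E_s\Xi(s;s),\qquad\chi_s=\E_s\Xi_\tau(s;s),\qquad\Xi(\tau;s):=g(\tau)+\int_s^Tf(\tau;\sigma,u_\sigma)d\sigma .\label{cons}
\end{gather}
\end{definition}

Here and below, $\E_s$ and $\|\cdot\|_{p,s}$ refer to $\Q$, $B=W-\int r_s(u_s)ds$, and $A$ is the energy of $u$. The estimates \eqref{state} hold under $\Q$, and
\begin{equation}\label{underQ}
dY_s=-\big(f(s;s,u_s)-\chi_s\big)ds+Z_s\,dB_s .
\end{equation}
The definition and the estimates below apply equally to solutions given only on an interval $[s,T]$.

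\subsection{A Priori Estimates}

\begin{lemma}\label{apriori}
Every solution satisfies, for $p\ge1$,
\begin{equation}\label{poly}
0\le Y_s\le CN_s^q,\quad|\chi_s|\le CN^q_s,\quad\|A_{s,T}\|_{p,s}\le C_pN_s^q,\quad\Big\|\int_s^T|Z|^2d\sigma\Big\|_{p,s}\le C_pN_s^{2q}.
\end{equation}
Moreover $\E_s\exp(cA_{s,T})\le\exp(CN_s^q)$ if $q\in\{0,2\}$, and $\E_s\exp(cA^{1/2}_{s,T})\le\exp(CN_s)$ if $q=1$.
\end{lemma}

\begin{proof}
By \eqref{cons} and coercivity, $\E_sA_{s,T}\le KY_s$. With \eqref{state} this gives $|\chi_s|\le C(N_s^q+Y_s)$. Also $H_s(z)\le KN_s^q+r_s(v_0)\cdot z$. Hence $Y+C\int(N^q+Y)ds$ is a local submartingale under $\mathcal E(\int r_s(v_0)dW_s)_T\,\BP$. It is a true one because $Y/N^q$ is bounded. So the finite function $y(s)=\operatorname{ess\,sup}\sup_{\sigma\ge s}Y_\sigma/N^q_\sigma$ satisfies $y(s)\le C+C\int_s^Ty$. This proves the first two bounds. By continuity, $\E_\sigma A_{\sigma,T}\le CN_\sigma^q$ also holds at stopping times.

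If $q=0$, (F1) gives $\|A_{s,T}\|_{p,s}\le Cp$.

If $q=1$, let $\varsigma\le T$ be the time at which $A_{s,\cdot}$ reaches $j$. By (F1) and \eqref{state},
\[
\|A_{s,\varsigma}\|_{p,s}\le Cp\|N^*_{s,\varsigma}\|_{p,s}\le Cp\big(N_s+\|A_{s,\varsigma}\|_{p,s}^{1/2}+\sqrt p\big).
\]
Absorbing the middle term and letting $j\to\infty$ gives $\|A_{s,T}\|_{p,s}\le C(pN_s+p^2)$. Thus $\|A_{s,T}^{1/2}\|_{p,s}\le C(N_s+p)$.

Let $q=2$. The case of bounded $U$ is trivial, so assume $|Z|\le K(N+|u|)$. Put $\lambda=1/(2K^3)$ and
\[
\Lambda=\sup_{\sigma\ge s}\Big(\int_s^\sigma Z\,dB-\frac\lambda2\int_s^\sigma|Z|^2\Big).
\]
The maximal inequality for $\mathcal E(\lambda\int Z\,dB)$ gives $\Q(\Lambda>y|\cF_s)\le e^{-\lambda y}$. By \eqref{underQ} and $Y\ge0$,
\[
K^{-1}A_{s,\sigma}\le CN_s^2+C\int_s^\sigma N^2+\Lambda+\lambda K^2A_{s,\sigma}.
\]
Absorb the last term, insert \eqref{state}, and apply Gronwall's lemma pathwise. This yields $A_{s,T}\le C(N_s^2+\Lambda+M_{s,T}^2)$, so $\|A_{s,T}\|_{p,s}\le C(N_s^2+p)$.

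In all cases the exponential bound follows by summing the exponential series. Finally, \eqref{underQ} gives $\sup_\sigma|\int_s^\sigma Z\,dB|\le C((N^*_{s,T})^q+A_{s,T})$. The Burkholder--Davis--Gundy (BDG) inequality gives the bound on $Z$.
\end{proof}

\subsection{Stability}

Consider solutions for two parameters $\theta,\theta'$. Primes mark the objects of the second, $\delta Y=Y'-Y$ and so on, and $\bar N=N+N'$. Unprimed expectations remain under $\Q$.

Under $\Q$, once started, $X'$ has drift $a_0'+b'\,r_s(u_s)$ and diffusion $b'$. So it satisfies \eqref{state} with the \emph{same} energy $A$ as $X$. In particular $\|(\bar N^*_{s,T})^q\|_{p,s}\le C_p\bar N_s^q$. Moreover, for each $\lambda>0$ there is $h(\lambda)>0$ such that
\begin{equation}\label{expo}
\E_s\exp\Big(\lambda(\bar N^*_{s,s'})^q+\lambda\int_s^{s'}|u|\,d\sigma\Big)\le\exp(C_\lambda\bar N_s^q)\qquad\text{if $q=0$ or $s'-s\le h(\lambda)$}.
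\end{equation}
Indeed, for $q\ge1$ and $s'-s\le h$ the exponent is at most
\[
C\lambda\big(\bar N_s^q+(hA_{s,T})^{q/2}+M_{s,s'}^2+(M'_{s,s'})^2\big),
\]
where $M'$ is formed with $b'$ and $B$. For small $h$ we apply H\"older's inequality, Lemma \ref{apriori} and \eqref{state}. For $q=0$ we use $\lambda\int|u|\le cA+C_\lambda$.

We measure the difference of the data along the first solution only. Put
\begin{align*}
\alpha_s&=|H'_s(Z_s)-H_s(Z_s)|+\sup_\tau|f'_\tau(\tau;s,u_s)-f_\tau(\tau;s,u_s)|,\\
\beta_s&=d_U(\psi'_s(Z_s),u_s)+|r'_s(u_s)-r_s(u_s)|,\qquad\omega_s=\alpha_s+\beta_s^2,\\
\cR&=\Big(\int_0^T\alpha\,ds\Big)^2+\int_0^T\beta^2ds+\sup_\tau\big(|\delta g(\tau)|+|\delta g_\tau(\tau)|\big)^2 .
\end{align*}
Note that $1\wedge(\int_0^T\omega\,ds)^2\le4(1\wedge\cR)$. We derive two inequalities.

First, $d_U(u',u)+|r'(u')-r(u)|\le C(|\delta Z|+\beta)$. Let $I=C(\cR+\int_s^T|\delta Z|^2)$ with $C$ large. On $\{I\le1\}$, Assumption \ref{A}(2) gives
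\[
|\delta\Xi_\tau(\tau;s)|\le C\big((\bar N^*_{s,T})^{q/2}+A_{s,T}^{1/2}\big)\sqrt I .
\]
Lemma \ref{hell}, with \eqref{poly} for both solutions, therefore yields
\begin{equation}\label{dchi}
|\E'_s\Xi'_\tau(\tau;s)-\E_s\Xi_\tau(\tau;s)|\le C\bar N_s^q\sqrt{e_s},\qquad e_s:=\E_s\Big[1\wedge\Big(\cR+\int_s^T|\delta Z|^2\Big)\Big].
\end{equation}
For $\tau=s$ the left side is $|\delta\chi_s|$.

Second, using each of $\psi'_s(Z_s)$ and $\psi'_s(Z'_s)$ as a competitor for the other gives
\begin{equation}\label{breg}
-K^2|\delta Z_s|^2\le H'_s(Z'_s)-H'_s(Z_s)-r'_s(\psi'_s(Z_s))\cdot\delta Z_s\le0 .
\end{equation}
The drift of $\delta Y$ under $\Q$ is $\delta\chi-[H'(Z')-H(Z)-r(u)\cdot\delta Z]$. Its modulus is thus at most $|\delta\chi|+2K^2|\delta Z|^2+\omega$. As is customary for quadratic BSDEs \cite{Ko}, we use an exponential test function. Put
\[
\kappa=4K^2+1,\qquad\Phi=\cosh(\kappa\,\delta Y)-1,\qquad S=\kappa\sinh(\kappa\,\delta Y),
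\]
so that $S^2=\kappa^2\Phi(2+\Phi)$. It\^o's formula gives
\begin{equation}\label{ito}
d\Phi\ge\big[(1+\Phi)|\delta Z|^2-|S|(|\delta\chi|+\omega)\big]ds+S\,\delta Z\,dB .
\end{equation}

\begin{proposition}\label{stab}
Let $\Delta_s=1\wedge\big(\cR+|\delta Y_s|^2+\int_s^T|\delta Z|^2\big)$. There is $h>0$ such that, for $s\le s'$,
\[
\E_s\Delta_s\le\exp(C\bar N_s^q)\,\|\Delta_{s'}\|_{2,s}\qquad\text{if $q=0$ or $s'-s\le h$}.
\]
\end{proposition}

\begin{proof}
Write $\Delta=\Delta_{s'}$. The symbol $\Pi$ denotes $\exp(C(\bar N^*_{s,s'})^q)$, where $C$ is increased finitely many times and does not depend on $s'-s$. By \eqref{expo} we can fix $h$ so that $\|\Pi\|_{2,s}\le\exp(C\bar N_s^q)$ for the largest $\Pi$ that occurs.

Let $\varsigma=s'\wedge\inf\{\sigma\ge s:\int_s^\sigma\omega\ge1\}$. On $\{\varsigma<s'\}$ we have $\Delta\ge1/4$. Since $|\delta Y|\le C\bar N^q$, it follows that
\begin{equation}\label{three}
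\Phi_\varsigma\le\Pi\Delta,\qquad\Big(\int_s^\varsigma\omega\Big)^2\le4\Delta,\qquad e_\sigma\le\E_\sigma\Big[\int_\sigma^\varsigma|\delta Z|^2+4\Delta\Big]\ \text{ on }\{\sigma<\varsigma\}.
\end{equation}
Because $e\le1$, we have $|S|\sqrt e\le\kappa(\Phi+\sqrt{2\Phi})\sqrt e\le2\kappa(\Phi+e)$. So \eqref{dchi} gives
\[
|S|\,|\delta\chi|\le C_1\bar N^q(\Phi+e).
\]
The coefficient here is $\bar N^q$ and not its exponential, which is what makes the following weight integrable. Define
\[
\Gamma_\sigma=\exp\Big(2C_1\int_s^\sigma\bar N^q\Big),\qquad\cS=\sup_{[s,\varsigma]}\Gamma\Phi,\qquad\cD=\int_s^\varsigma\Gamma(1+\Phi)|\delta Z|^2 .
\]
Then $\Gamma_\varsigma+\cS\le\Pi$, and \eqref{ito} becomes
\begin{equation}\label{weighted}
d(\Gamma\Phi)\ge\Gamma(1+\Phi)|\delta Z|^2d\sigma-\tfrac12e\,d\Gamma-\Gamma|S|\,\omega\,d\sigma+\Gamma S\,\delta Z\,dB .
\end{equation}
Localizing, and using $e\le1$ and $\int_s^\varsigma\omega\le1$, we first get $\E_s\cD\le\E_s\Pi<\infty$. The stochastic integral in \eqref{weighted} has bracket at most $2\kappa^2\cS\cD$ on $[s,\varsigma]$. It is therefore a martingale there, conditionally on $\cF_s$. By \eqref{three} and Fubini's theorem,
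\[
\E_s\int_s^\varsigma e\,d\Gamma\le\E_s[\cD+\Pi\Delta],\qquad\int_s^\varsigma\Gamma|S|\,\omega\,d\sigma\le\sqrt{\Pi\cS\Delta}.
\]
Integrating \eqref{weighted} over $[s,\varsigma]$ now gives
\[
\tfrac12\E_s\cD\le\E_s\big[\Pi\Delta+\sqrt{\Pi\cS\Delta}\big].
\]
Integrating it over $[\sigma,\varsigma]$, taking the supremum in $\sigma$ and using BDG gives
\[
\E_s\cS\le\E_s\big[\Pi\Delta+\cD+\sqrt{\Pi\cS\Delta}+C\sqrt{\cS\cD}\big].
\]
By Young's inequality, the second bound implies $\E_s\cS\le C\E_s[\Pi\Delta+\cD]$. Combined with the first, this yields $\E_s[\cS+\cD]\le\E_s[\Pi\Delta]$. Since $\Delta_s\le\cS+\cD+4\Delta$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{corollary}\label{conv}
Each parameter has at most one solution. Consider solutions for two sequences $\theta_j,\theta'_j$ with bounded initial states. Then the densities $\cL_j$ are uniformly integrable under $\BP$. If $\cR_j\to0$ in $\BP$-probability, then $\int_0^T|\delta Z^j|^2ds\to0$ in $\BP$-probability.
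\end{corollary}

\begin{proof}
We have $\Delta_T\le2\cR$. If $\theta=\theta'$, then $\cR=0$, and Proposition \ref{stab} gives $\Delta_s=0$ in finitely many steps.

By \eqref{poly}, the entropies $\E^{\BP}[\cL_j\log\cL_j]=\frac12\E^{\Q_j}\int|r^j(u^j)|^2ds$ are bounded. This gives uniform integrability. Until $N^j$ reaches $R$, the processes $Y^j,\chi^j$ are bounded by $CR^q$. By \eqref{psi} and It\^o's formula for $e^{\lambda Y^j}$, the $\BP$-expectation of $\int|Z^j|^2$ up to that time is bounded uniformly in $j$. Hence $\int_0^T|Z^j|^2ds$, and with it $\log\cL_j$, is tight under $\BP$. Consequently, for any events $F_j$, we have $\BP(F_j)\to0$ if and only if $\Q_j(F_j)\to0$.

Thus $\cR_j\to0$ implies $\E^{\Q_j}\Delta^j_T\to0$. For $0\le s'-s\le h$, Proposition \ref{stab} gives
\[
\E^{\Q_j}\Delta^j_s\le\Q_j(\bar N^j_s>R)+e^{CR^q}\big(\E^{\Q_j}\Delta^j_{s'}\big)^{1/2}.
\]
The first term tends to zero as $R\to\infty$, uniformly in $j$. After finitely many steps, $\E^{\Q_j}\Delta^j_0\to0$.
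\end{proof}

\subsection{Existence and Uniqueness of the Response}

\begin{proposition}\label{exist}
Every parameter has a solution. For $n=\infty$, put $\Theta^\mu(\tau;t,x)=\E^{\Q}\Xi(\tau;t)$ and $V^\mu(t,x)=\Theta^\mu(t;t,x)$. Then $\Theta^\mu$, $\Theta^\mu_\tau$ and the $\Q$-law of $X$ depend continuously on $(\tau,t,x,\mu)$. For each $\mu$ there is a Borel function $\zeta^\mu$ such that, for every $(t,x)$ and $s\ge t$,
\begin{equation}\label{markov}
Y_s=V^\mu(s,X_s),\qquad\E_s\Xi_\tau(\tau;s)=\Theta^\mu_\tau(\tau;s,X_s),\qquad Z_s=\zeta^\mu(s,X_s)\quad ds\otimes d\BP\text{-a.e.}
\end{equation}
\end{proposition}

\begin{proof}
(1) Let $n<\infty$. The data then obey the bounds for $q=0$, with constants that depend on $n$ and $L$; so do the constants in this step. We iterate on $\chi$, as in \cite{LMW1}. For bounded progressive $\chi$, let $|\chi|_s$ be its essential supremum norm on $[s,T]\times\Omega$, and put $[\chi]_s=\int_s^T|\chi|_\sigma d\sigma$. Solve \eqref{bsde} by (F3), and define $u$ and $\Q$ by (F2). Let $(\Psi\chi)_s$ be a progressive version of $\E_s\Xi_\tau(s;s)$.

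For two inputs, \eqref{breg} shows that the $\Q$-drift of $\delta Y$ is at least $\delta\chi$. By symmetry, $|\delta Y_s|\le[\delta\chi]_s$. In particular $\Psi$ is well defined. Comparison with $v_0$, as in Lemma \ref{apriori}, gives $Y_s\le C+[\chi]_s$. Then \eqref{underQ} gives $\E_sA_{s,T}\le C(1+[\chi]_s)$, and so $|\Psi\chi|_s\le C_2(1+[\chi]_s)$. Hence $\Psi$ preserves the closed set
\[
\{\chi:|\chi|_s\le C_2e^{C_2(T-s)}\text{ for all }s\}.
\]
On this set $\|A_{s,T}\|_{2,s}\le C$ by (F1), so the derivation of \eqref{dchi} applies with $\cR=0$. Together with \eqref{ito} it gives
\[
|(\Psi\chi'-\Psi\chi)_s|^2\le C\E_s\int_s^T|\delta Z|^2\le C\E_s\int_s^T|S||\delta\chi|\le C[\delta\chi]_s^2 .
\]
Thus $\Psi^j$ has Lipschitz constant at most $(CT)^j/j!$, and $\Psi$ has a fixed point. At the fixed point, \eqref{underQ} and \eqref{diag} give $Y_s=\E_s\Xi(s;s)$.

(2) Let $n\to\infty$. For two levels $n,n'$ we have $\cR=0$ on $\{\sup|X|\le n\wedge n'\}$. By Corollary \ref{conv}, $Z^n$ converges in $L^2(0,T)$, in probability, to some $Z$. Put $u_s=\psi(s,X_s,\mu_s,Z_s)$. Then $\int d_U(u^n,u)^2ds\to0$, $\cL_n\to\cL$, $\Xi^n\to\Xi$ and $\Xi_\tau^n\to\Xi_\tau$ in probability. Uniform integrability gives $\E^\BP\cL=1$. By \eqref{poly}, for every event $F$,
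\[
\E^\BP\big[\cL_n(|\Xi^n|+|\Xi^n_\tau|)\one_F\big]\le CN_0^q\big(\E^\BP[\cL_n\one_F]\big)^{1/2}.
\]
So $\cL_n\Xi^n$ and $\cL_n\Xi^n_\tau$ converge in $L^1(\BP)$. By Bayes' formula, $Y^n_s$ and $\chi^n_s$ converge in probability to the right sides of \eqref{cons}. They are dominated by $CN^q_s$, so we can pass to the limit in \eqref{bsde}. The limit is a solution for $n=\infty$.

(3) Let $\theta'_j\to\theta$, with $n=\infty$ throughout. The uncontrolled states converge uniformly in probability. The errors $\cR_j$ are evaluated along the fixed solution for $\theta$. They tend to zero in probability, by continuity of the data, \eqref{psi} and dominated convergence. Corollary \ref{conv} and the argument of (2) give the asserted continuity.

(4) Fix $s\ge t$ and freeze the Brownian path on $[0,s]$. For almost every such path we obtain a solution on $[s,T]$ with initial pair $(s,X_s)$. By uniqueness it is the one already constructed. This gives the first two identities in \eqref{markov}. With $\arctan$ taken componentwise, put
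\[
\zeta_j(t,x)=j\,\E^\BP\int_t^{(t+1/j)\wedge T}\arctan Z^{t,x}_\sigma\,d\sigma .
\]
This function is continuous by (3). Also $\zeta_j(s,X_s)=\E^\BP[j\int_s^{(s+1/j)\wedge T}\arctan Z_\sigma\,d\sigma|\cF_s]$, which tends to $\arctan Z_s$ almost everywhere by Lebesgue's differentiation theorem. Set $\zeta^\mu=\tan(\lim_j\zeta_j)$ where this is defined, and $\zeta^\mu=0$ elsewhere.
\end{proof}

\begin{theorem}\label{response}
Every $\mu\in\sM$ has exactly one response, namely $u^\mu(t,x)=\psi(t,x,\mu_t,\zeta^\mu(t,x))$.
\end{theorem}

\begin{proof}
\emph{Admissibility.} Under $\Q$ the process $X$ solves the closed-loop equation for $u^\mu$. Take any control $(X,v,B)$ from $(t,x)$, and let $\varsigma_j\le T$ be the time at which $\int_t^\cdot|r(v)|^2$ reaches $j$. Under an equivalent measure, $B+\int_t^{\cdot\wedge\varsigma_j}r(v)\,ds$ is a Brownian motion. Up to $\varsigma_j$, the state $X$ is the uncontrolled strong solution driven by it. If $v=u^\mu(s,X_s)$, this determines the law of $X$ up to each $\varsigma_j$, hence on $[t,T]$. So $u^\mu$ is admissible, with $\Theta=\Theta^\mu$, by Proposition \ref{exist} and \eqref{poly}.

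\emph{Local optimality.} For an arbitrary control, the same change of measure transfers \eqref{bsde} and \eqref{markov} to $X$. Thus
\[
dK^v_s=\big[f(s;s,X_s,\mu_s;v_s)+r(s,X_s,\mu_s;v_s)\cdot\zeta^\mu-H(s,X_s,\mu_s,\zeta^\mu)\big]ds+\zeta^\mu\,dB_s .
\]
The drift is nonnegative, and $\sup|K^v|$ is integrable by \eqref{state}. So $K^v$ is a submartingale.

Suppose that $G_{\e_j}(v^j)\le-\delta\e_j$ for some $\delta>0$ and $\e_j\downarrow0$. Coercivity gives
\[
K^{-1}\E A_{t,t+\e_j}\le V(t,x)-\E\,\Theta(t;t+\e_j,X_{t+\e_j})\le V(t,x).
\]
By \eqref{incr}, $X_{t+\e_j}\to x$ in $L^2$. The middle expression then tends to zero, and so does the energy. Lemma \ref{loc}(2) gives $G_{\e_j}(v^j)\ge o(\e_j)$, a contradiction. Hence \eqref{spike} holds.

\emph{Uniqueness.} Let $u$ be any response, with associated functions $V,\chi$, and fix $(t,x)$. Under $u$ we have $\E_\sigma A_{\sigma,T}\le KV(\sigma,X_\sigma)$. So $\int r(u)\,dB$, stopped when $X$ leaves a ball, is BMO. By (F2), the closed-loop and uncontrolled laws are equivalent up to these exit times. Neither process explodes. We may therefore realize the closed-loop state on the Wiener space, under $\Q=\mathcal E(\int_t^\cdot r(u)dW)_T\,\BP\sim\BP$.

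Lemma \ref{loc}(1) and martingale representation give a process $Z$ with
\[
dV(s,X_s)=-\big[\hat f(s,X_s,u_s)+r_s(u_s)\cdot Z_s\big]ds+Z_s\,dW_s .
\]
For each $v\in U$, Lemma \ref{loc}(3) gives $f(s;s,v)+r_s(v)\cdot Z_s\ge f(s;s,u_s)+r_s(u_s)\cdot Z_s$ almost everywhere. Letting $v$ run over a countable dense set, we get $u_s=\psi_s(Z_s)$. Thus $(V(s,X_s),Z_s,\chi(s,X_s))$ is a solution on $[t,T]$, and Corollary \ref{conv} applies.
\end{proof}

\section{Equilibrium}\label{s4}

\begin{definition}
A curve $\mu\in\sM_\gamma$ is an \emph{equilibrium} if it has a response $u$ such that $\mu_s=\int\BP^u_{0,x}(X_s\in\cdot)\,\gamma(dx)$ for all $s$. We then call $u$ an \emph{equilibrium strategy}.
\end{definition}

This is the notion of \cite[Definition 6.1]{MZ}, within the class of admissible strategies and with local optimality uniform over all deviations. By Theorem \ref{response}, the equilibria are exactly the fixed points of
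\[
(\cT\mu)_s=\int_{\R^d}\BP^{u^\mu}_{0,x}(X_s\in\cdot)\,\gamma(dx).
\]

\subsection{Existence and Uniqueness of an Equilibrium}

For uniqueness only, we use the following condition, with $i=1$ or $i=2$. The number $\nu\ge0$ measures the strength of the interaction.

\begin{assumption}\label{B}
Let $\eta=|x-x'|+\nu w_i(\rho,\rho')$, and let $\bar N$ be the sum of the values of $N$ at $(x,\rho)$ and $(x',\rho')$. Replacing $(x,\rho)$ by $(x',\rho')$ changes the data by at most
\begin{gather*}
|\delta a_0|+|\delta b|\le K\eta,\qquad|\delta r|\le K(1+|v|)\eta,\qquad d_U(\psi',\psi)\le K(\bar N^{q/2}+|z|)\eta,\\
|\delta f|+|\delta f_\tau|\le K(\bar N^q+|v|^2)\eta,\qquad|\delta g|+|\delta g_\tau|\le K\bar N^q\eta .
\end{gather*}
\end{assumption}

\begin{lemma}\label{lip}
Let Assumption \ref{B} hold. For the parameters $(t,x,\mu,\infty)$ and $(t,x',\mu',\infty)$, put $\eta_s=|\delta X_s|+\nu m_i(\mu,\mu')$ and $\eta^*=\sup_s\eta_s$. There is $h>0$ such that, if $q=0$ or $T\le h$,
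\[
\|\eta^*\|_{8,0}^2+\E^\Q\Delta_t\le\exp(C\bar N_0^q)\,\eta_0^2 .
\]
\end{lemma}

\begin{proof}
Under $\Q$ we have $d\,\delta X=(\delta a_0+\delta b\;r_s(u_s))ds+\delta b\,dB$ on $[t,T]$, with $|\delta a_0|+|\delta b|\le K\eta_s$. By It\^o's formula,
\[
\exp\Big(-C\int_0^s(1+|u|)d\sigma\Big)\big(|\delta X_s|^2+\nu^2m_i(\mu,\mu')^2\big)^{16}
\]
is a nonnegative supermartingale. By the maximal inequality, the square root of its supremum has expectation at most $2\eta_0^{16}$. The Cauchy--Schwarz inequality and \eqref{expo} give the bound on $\eta^*$.

By Assumption \ref{B} and \eqref{psi}, $\beta\le C(\bar N^{q/2}+|Z|)\eta$ and $\alpha\le C(\bar N^q+|Z|^2)\eta$. Hence
\[
\Delta_T\le2\cR\le C(\eta^*)^2\Big((\bar N^*_{0,T})^q+\int_0^T|Z|^2ds\Big)^2 .
\]
Apply Proposition \ref{stab} on $[t,T]$, noting that $\bar N_t=\bar N_0$. Then use H\"older's inequality and \eqref{poly}.
\end{proof}

We can now state the main theorem.

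\begin{theorem}\label{main}
Let Assumption \ref{A} hold and let $\gamma\in\sP_2(\R^d)$.
\begin{itemize}
\item[\rm(1)] For every horizon $T$ there exists an equilibrium.
\item[\rm(2)] Let Assumption \ref{B} also hold, with $i=1$. There are $C_0,h>0$, depending only on $K,\ell,d,k$ and an upper bound for $T$, with the following property. If $q=0$ or $T\le h$, and if
\begin{equation}\label{small}
\nu\sqrt T\int_{\R^d}\exp\big(C_0(1+\|\gamma\|+|x|)^q\big)\gamma(dx)<1,
\end{equation}
then the equilibrium is unique. For $q=0$, \eqref{small} does not depend on $\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) By \eqref{poly}, the expected energy of $u^\mu$ from $(0,x)$ is at most $C(|x|+\ell(\|\mu\|))^q$. Since $|a_0(s,x,\mu_s)|\le C(1+|x|+\|\mu_s\|)$, Gronwall's lemma gives
\begin{equation}\label{mom}
\|(\cT\mu)_s\|^2\le C_3\Big(1+\|\gamma\|^2+\ell(\|\mu\|)^q+\int_0^s\|\mu_\sigma\|^2d\sigma\Big)
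\end{equation}
with $C_3\ge1$. For each of the three values of $q$ we have $\ell(y)^q=o(y^2)$. So we can choose $R$ with $C_3(1+\|\gamma\|^2+\ell(\sqrt Re^{C_3T})^q)\le R/2$. The set
\[
\mathscr K=\{\mu\in\sM_\gamma:\|\mu_s\|^2\le Re^{2C_3s}\text{ for all }s\}
\]
is nonempty and convex. Let $C'$ denote constants that are uniform over $\mathscr K$. By \eqref{incr}, $w_2^2((\cT\mu)_s,(\cT\mu)_{s'})\le C'|s-s'|$. Together with \eqref{mom}, this shows $\cT\mathscr K\subset\mathscr K$.

By \eqref{state} and \eqref{poly}, the closed-loop state started at $x$ satisfies $\E\sup_s|X_s|^p\le C'(1+|x|^p)$ for $p=2,4$. Therefore
\begin{equation}\label{ui}
\sup_{\mu\in\mathscr K,\,s\le T}\int_{|y|>j}|y|^2(\cT\mu)_s(dy)\le C'\int(1+|x|^2)\wedge\frac{1+|x|^4}{j^2}\,\gamma(dx),
\end{equation}
which tends to $0$ as $j\to\infty$. So all the measures $(\cT\mu)_s$ lie in one compact subset of $\sP_2(\R^d)$. By the Arzel\`a--Ascoli theorem, $\cT\mathscr K$ has compact closure in the closed set $\mathscr K$.

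If $\mu^j\to\mu$ in $\mathscr K$, then $(\cT\mu^j)_s\to(\cT\mu)_s$ weakly for each $s$, by Proposition \ref{exist} and dominated convergence. By compactness the convergence holds in $m_2$. Thus $\cT$ is continuous. Finally, $\rho\mapsto(1+|x|^2)\rho(dx)$ is an affine homeomorphism of $\sP_2(\R^d)$ onto a convex set of finite measures with the bounded-Lipschitz norm. It identifies $\mathscr K$ with a convex subset of a normed space. Schauder's theorem gives a fixed point.

(2) By \eqref{mom}, Gronwall's lemma and $\ell(y)^q=o(y^2)$, every equilibrium satisfies $\|\mu\|\le C(1+\|\gamma\|)$. For two equilibria $\mu,\mu'$ we may thus take $L=C(1+\|\gamma\|)$. Apply Lemma \ref{lip} with $t=0$ and $x'=x$, so that $\eta_0=\nu m_1(\mu,\mu')$. The equation for $\delta X$ gives
\[
\E^\Q|\delta X_s|^2\le CT\,\E^\Q\big[(\eta^*)^2(1+A_{0,T})\big]\le T\exp(C\bar N_0^q)\eta_0^2 .
\]
Let $\varphi$ be $1$-Lipschitz. Let $\bar x$ solve $d\bar x_s=a_0(s,\bar x_s,\mu'_s)ds$ with $\bar x_0=x$, and put $\xi=\varphi(X'_s)-\varphi(\bar x_s)$. By Gronwall's lemma and \eqref{poly}, the second moment of $\xi$ is at most $CT\bar N_0^q$ under both $\Q$ and $\Q'$. Lemma \ref{hell}, with $\xi'=\xi$, $G=0$ and $I$ as in \eqref{dchi}, gives
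\[
|\E^{\Q'}\varphi(X'_s)-\E^\Q\varphi(X'_s)|\le C\big(T\bar N_0^q\,\E^\Q\Delta_0\big)^{1/2}.
\]
Combining these bounds, $|\E^{\Q'}\varphi(X'_s)-\E^\Q\varphi(X_s)|\le\sqrt T\exp(C\bar N_0^q)\eta_0$. Integrate against $\gamma$ and take the supremum over $\varphi$ and $s$. For a suitable $C_0$, this bounds $m_1(\mu,\mu')$ by the left side of \eqref{small} times $m_1(\mu,\mu')$. Hence $\mu=\mu'$.
\end{proof}

\begin{remark}
Estimate \eqref{ui} uses only moment bounds conditional on the initial state. These also hold when the closed-loop coefficients have linear growth uniformly in $\mu$. So the moment of order $2+\delta$ can be dropped from \cite[Theorem 4.4(1)]{MZ} under the hypotheses of that theorem as well.
\end{remark}

\subsection{Gradient Estimates and Lipschitz Strategies}

We now derive the estimates postulated in \cite[Assumption 4.3]{MZ}, with the Hessian bound understood almost everywhere. Write
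\[
\mathbf r(t,x,\rho,z)=r(t,x,\rho;\psi(t,x,\rho,z)),\qquad\mathbf f(\tau;t,x,\rho,z)=f_\tau(\tau;t,x,\rho;\psi(t,x,\rho,z)).
\]

\begin{assumption}\label{C}
We have $q=0$, and Assumption \ref{B} holds with $i=2$. The functions $a_0,b,g,g_\tau,H,\mathbf r,\mathbf f$ are differentiable in $(x,z)$. For each $R$ there is $K_R$ such that, on $\{|z|\le R\}$, their gradients are bounded by $K_R$ and change by at most $K_R(\eta+|z-z'|)$ when $(x,\rho,z)$ is replaced by $(x',\rho',z')$.
\end{assumption}

This holds in Example \ref{ex}, with $U=\R^k$, if $f_0,g_0$ are bounded and $F,b_0,f_0,g_0$ and their $x$-gradients are Lipschitz in $(x,\rho)$.

\begin{theorem}\label{smooth}
Let Assumptions \ref{A} and \ref{C} hold. There is a constant $C$, which may also depend on the $K_R$ but not on $\nu$ or $\gamma$, such that for all $\mu,\mu'\in\sM$
\begin{equation}\label{grad}
|DV^\mu|\le C,\qquad|DV^\mu(t,x)-DV^{\mu'}(t,x')|\le C\big(|x-x'|+\nu m_2(\mu,\mu')\big).
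\end{equation}
The response is $u^\mu(t,x)=\psi(t,x,\mu_t,b(t,x,\mu_t)^\top DV^\mu(t,x))$. It is bounded and uniformly Lipschitz in $x$. Thus, for every $T$ and $\gamma\in\sP_2(\R^d)$, there is an equilibrium with a Lipschitz strategy, whose state is a strong solution. If $C\nu\sqrt T<1$, then $\cT$ is a contraction on $(\sM_\gamma,m_2)$ and the equilibrium is unique.
\end{theorem}

\begin{proof}
(1) By \eqref{poly}, \eqref{dchi} and Lemma \ref{lip}, the functions $V^\mu$ and $\Theta^\mu_\tau$ are bounded and change by at most $C\eta_0$, where $\eta_0=|x-x'|+\nu m_2(\mu,\mu')$. Put $P^\tau_s=\Theta^\mu_\tau(\tau;s,X_s)$ for $s\ge t$. By \eqref{markov} and martingale representation,
\begin{equation}\label{family}
dP^\tau_s=-\big[\mathbf f(\tau;s,X_s,\mu_s,Z_s)+\mathbf r(s,X_s,\mu_s,Z_s)\cdot\Sigma^\tau_s\big]ds+\Sigma^\tau_s\,dW_s,
\end{equation}
with $P^\tau_T=g_\tau(\tau)$ and $\chi_s=P^s_s$.

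Let $\varphi$ be $V^\mu$ or $\Theta^\mu_\tau(\tau;\cdot)$, and compute the covariation of $\varphi(s,X_s)$ with $W$ by Riemann sums. The part $\sum_j[\varphi(s_{j+1},X_{s_j})-\varphi(s_j,X_{s_j})](W_{s_{j+1}}-W_{s_j})$ is a stochastic integral that tends to zero, since $\varphi$ is continuous. The remaining part involves only increments of $\varphi$ in $x$. Hence $|Z|+|\Sigma^\tau|\le C$. It also follows that $Z=b^\top DV^\mu$ once $DV^\mu$ is known to be continuous.

(2) From now on we work under $\BP$ on $[t,T]$. Write $\mathbf p=(X,Z,\Sigma^\tau)$. By (1), the generators in \eqref{bsde} and \eqref{family} are Lipschitz, with Lipschitz gradients, on a convex set containing the values of $\mathbf p$. Also $|\delta\chi_s|\le C\eta_s$. The standard $L^4$ estimates, applied in turn to $X$, \eqref{bsde} and \eqref{family}, give
\begin{equation}\label{first}
\E^\BP\sup_s|\delta X_s|^4+\E^\BP\Big(\int_t^T|\delta\mathbf p|^2ds\Big)^2\le C\eta_0^4 .
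\end{equation}

(3) Fix $y\in\R^d$. Label the initial data $(x,\mu)$, $(x+y,\mu)$, $(x',\mu')$, $(x'+y,\mu')$ by $00,10,01,11$, and put $\Box\xi=\xi^{11}-\xi^{01}-\xi^{10}+\xi^{00}$. Let $F$ be any of the coefficients, generators or terminal functions above. Writing $F^{11}-F^{01}$ and $F^{10}-F^{00}$ as integrals of the gradient gives $|\Box F|\le C(|\Box\mathbf p|+\Upsilon)$, where
\[
\Upsilon=|\mathbf p^{10}-\mathbf p^{00}|\big(|\mathbf p^{01}-\mathbf p^{00}|+|\mathbf p^{11}-\mathbf p^{10}|+\nu m_2(\mu,\mu')\big).
\]
Only the components of $\mathbf p$ on which $F$ depends need be counted. Put $\varpi=|y|\eta_0$. By \eqref{first}, $\E^\BP(\int\Upsilon ds)^2\le C\varpi^2$, and the equation for $X$ gives $\E^\BP\sup|\Box X|^2\le C\varpi^2$. The basic $L^2$ estimate for \eqref{family} and \eqref{bsde} then gives
\begin{align*}
\E^\BP|\Box P^\tau_s|^2&\le C\varpi^2+C\,\E^\BP\int_s^T|\Box Z|^2d\sigma,\\
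\E^\BP|\Box Y_s|^2+\E^\BP\int_s^T|\Box Z|^2d\sigma&\le C\varpi^2+C\int_s^T\E^\BP|\Box P^\sigma_\sigma|^2d\sigma .
\end{align*}
By Gronwall's lemma, $|\Box Y_t|\le C|y|\eta_0$.

The choice $\mu'=\mu$, $x'=x-y$ shows that the second differences of $V^\mu(t,\cdot)$ are $O(|y|^2)$. So this function is $C^{1,1}$, uniformly in $t$. Since $V^\mu$ is continuous, $DV^\mu$ is jointly continuous. Dividing the bound on $\Box Y_t$ by $|y|$ and letting $y\to0$ gives \eqref{grad}. By (1) we may take $\zeta^\mu=b^\top DV^\mu$.

(4) The closed-loop drift $a_0+b\,\mathbf r(\cdot,b^\top DV^\mu)$ and the diffusion $b$ now change by at most $C(|x-x'|+\nu m_2(\mu,\mu'))$. Driving two closed-loop equations by the same noise and initial value gives $m_2(\cT\mu,\cT\mu')\le C\nu\sqrt T\,m_2(\mu,\mu')$. Existence for every $T$ is Theorem \ref{main}(1).
\end{proof}

\section{Two Counterexamples with Linear Dynamics}\label{s5}

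Both obstructions below already occur for costs that do not depend on $\tau$. The first is the familiar fact that a well-posed equation cannot split an atom in a direction without noise.

\begin{proposition}\label{c1}
Let $U=\R^l$, $a=Gv$ and $f=\frac12|v|^2$, where $G$ and $b$ are constant matrices. An equilibrium exists for all $T$, all $\gamma\in\sP_2(\R^d)$ and all bounded continuous $g(x,\rho)\ge0$ if and only if $\operatorname{Range}G\subset\operatorname{Range}b$.
\end{proposition}

\begin{proof}
If $G=bG_0$, then Theorem \ref{main} applies with $q=0$, $r=G_0v$ and $\psi=-G_0^\top z$.

Otherwise choose $p\in\R^d$ with $b^\top p=0$ and $|G^\top p|=1$. Let $T=1$, $\gamma=\delta_0$ and
\[
g(x,\rho)=2+2\cos\Big(p\cdot x-\int p\cdot x'\,\rho(dx')\Big).
\]
Suppose that $\mu$ is an equilibrium. Put $y_s=p\cdot X_s$, $\bar y=\E y_1$ and $\varphi(y)=\frac12y^2+2+2\cos(y-\bar y)$. Since $|\dot y|\le|v|$, the cost along every path is at least $\varphi(y_1)$, with equality only if $y_s=sy_1$.

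The proof of Lemma \ref{loc} uses only \eqref{state}, \eqref{incr} and the Markov and continuity properties of constant controls, so it applies here. Take a minimizer $y^*$ of $\varphi$ and the constant control $y^*G^\top p$. Part (3) of that lemma gives $V(0,0)\le\min\varphi$. Hence, almost surely, $y_s=sy_1$ and $y_1$ minimizes $\varphi$.

In particular $y_1$ is measurable with respect to $\cF_{0+}=\cF_0$. Conditioning on an event of positive probability determined by $y_1$ gives another closed-loop solution. By uniqueness in law, $y_1$ is constant, so $y_1=\bar y$. But $\varphi''(\bar y)=-1$, so $\bar y$ is not a minimizer.
\end{proof}

The second example is of a kind known for linear-quadratic mean-field games; see \cite{La}.

\begin{proposition}
For $q=2$, Theorem \ref{main}{\rm(1)} fails if the condition $\ell(y)=o(y)$ is omitted.
\end{proposition}

\begin{proof}
Let $d=k=T=1$, $U=\R$, $dX=v\,ds+dB$, $f=\frac12v^2$ and $g=\frac12(x-2\bar\rho)^2$, where $\bar\rho$ is the mean of $\rho$. Let $\gamma=\delta_1$. The rest of Assumption \ref{A} holds with $\ell(y)=1+y$, and Theorem \ref{response} does not use the omitted condition. The unique response to $\mu$ is therefore the optimal feedback $(2\bar\mu_1-x)/(2-t)$. It gives $\E X_1=\frac12+\bar\mu_1\ne\bar\mu_1$.
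\end{proof}

\section{Concluding Remarks}\label{s6}

Under Assumption \ref{A}, pure closed-loop equilibria exist on every horizon, with no ellipticity and no moment beyond the second. By Proposition \ref{c1}, the range condition is exactly what is needed for constant coefficients with a quadratic control cost. Some questions remain open. We do not know whether the alternative on the control in Assumption \ref{A}(4) is needed for quadratic state costs. Our method requires differentiability in $\tau$, and it does not cover the semi-linear model of \cite{MZ} when \eqref{range} fails. Finally, the response to a given curve is unique on every horizon, but we have proved uniqueness of the equilibrium curve only under a smallness condition.

\end{document}
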